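\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Pg}{P_{\mathrm{guess}}}
\newcommand{\Pb}{P_{\mathrm{ball}}}
\newcommand{\Hm}{H_{\min}}
\newcommand{\E}{\mathbb E}

\title{Optimal Rates for Non-Smooth Quantum Min-Entropy Sampling and for Random Access Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a string of $n$ symbols from an alphabet of size $q$ has min-entropy at least $h$ given a quantum system, and that $k$ positions are sampled uniformly. We determine the smallest possible non-smooth min-entropy of the sample to within $\frac32\log k+5$ bits, for all $n$, $k$, $q$ and $h$. Up to this error, the worst case is a classical source that is uniform on a Hamming ball.

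We also prove a bound with no error term: for a bit string of min-entropy rate $c$, the sample can be guessed with probability at most $(1-H^{-1}(c))^k$. This doubles the exponent that follows from the sampling bound of Dupuis, Fawzi and Wehner, and is optimal for fixed $c$ and $k=o(\sqrt n)$.

As a consequence, a $k$-out-of-$n$ random access code for bits with success probability $p\ge2^{-k}$ needs at least $(1-H(p^{1/k}))n$ qubits. Its average success probability exceeds that of the best classical code of the same length by a factor of at most $38k^{3/2}$. For a certain non-uniform sampler, in contrast, quantum side information gives an exponential advantage.
\end{abstract}

\section{Introduction}

Consider two parties who hold a long string $X$ and want to derive a key by reading only a few of its positions. An adversary keeps a quantum system $Q$ that is correlated with $X$, and later learns the set $T$ of positions that were read. The parties need to know how well she can guess the substring $X_T$, when all they know is that she cannot guess $X$ well. For classical adversaries, this problem of \emph{min-entropy sampling} was studied by Nisan and Zuckerman \cite{NZ96} and by Vadhan \cite{Vad04}. K\"onig and Renner \cite{KR07} showed that, for suitable blockwise sampling, the \emph{smooth} min-entropy rate is almost preserved against quantum adversaries.

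The smoothing error in such a statement can be much larger than the guessing probability that one wants to bound. This paper is about the non-smooth min-entropy, that is, about the guessing probability itself. Wullschleger \cite{Wul10} proved that if $X\in\{0,1\}^n$ satisfies $\Hm(X\mid Q)\ge cn$ and $T$ is a uniform subset of size $k$, then
\begin{equation}\label{eq:W}
\Hm(X_T\mid TQ)\ge\frac{H^{-1}(c/2)}{6}\,k-5\;.
\end{equation}
The closest later work is by Dupuis, Fawzi and Wehner \cite{DFW15}, who also treat larger alphabets and quantum strings. For bits, they bound the \emph{collision} entropy of the sample from below by $-k\log(1-H^{-1}(c))-O(\log n)$. Going from there to the guessing probability costs a square root \cite{BK02}, and leaves
\begin{equation}\label{eq:DFW}
\Hm(X_T\mid TQ)\ge-\frac k2\log\big(1-H^{-1}(c)\big)-O(\log n)\;.
\end{equation}
For classical leakage the extremal case is understood. The subkey prediction lemmas of Bellare, Kane and Rogaway \cite{BKR16} and of Bellare and Dai \cite{BD17} reduce the problem to Hamming balls. Their exponent for short samples is twice the one in \eqref{eq:DFW}. This leaves open whether a quantum adversary can achieve a better exponent than a classical one.

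The same question arises for \emph{$k$-out-of-$n$ random access codes}, which store $n$ bits in $m$ qubits so that a random set of $k$ of them can be recovered with probability $p$. For $k=1$, Nayak \cite{Nay99} improved a bound of Ambainis, Nayak, Ta-Shma and Vazirani \cite{ANTV99} to $m\ge(1-H(p))n$. For $\eta>2\ln2$ and $n/k$ large enough, Ben-Aroya, Regev and de~Wolf \cite{BRW08} obtained $p\le C_\eta(\frac12+\frac12\sqrt{\eta m/n})^k$. They remark that they do not know how to extend Nayak's proof to large $k$.

\subsection{Contribution}

We prove two sampling theorems for a uniform subset $T$ of size $k$. Both hold for all $1\le k\le n$, all alphabet sizes $q\ge2$ and all finite-dimensional systems $Q$.

The first, Theorem~\ref{thm:clean} in Section~\ref{sec:moments}, removes both the factor $\frac12$ and the error term from \eqref{eq:DFW}. For bits it says that $\Hm(X\mid Q)\ge cn$ implies
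\[
\Hm(X_T\mid TQ)\ge-k\log\big(1-H^{-1}(c)\big)\;.
\]
For fixed $c\in(0,1)$ and $k=o(\sqrt n)$ this is optimal up to an additive $o(1)$.

The second, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is our main result. Let $\Pb(n,k,h)$ be the probability that $X_T$ is the zero string when $X$ is uniform on a Hamming ball of volume $2^h$ around zero (see Section~\ref{sec:prelim}). We show that
\[
\Hm(X\mid Q)\ge h\quad\Longrightarrow\quad\Pg(X_T\mid TQ)\le24\,k^{3/2}\,\Pb(n,k,h)\;.
\]
The ball itself is guessed with probability at least $\Pb$, and the factor in front does not depend on $n$, $q$ or $h$. In particular we obtain the exact rate for samples of linear size. Write $H_q(\delta):=H(\delta)+\delta\log(q-1)$.

\begin{corollary}\label{cor:rate}
Fix $q\ge2$, $\lambda\in(0,1)$ and $\delta\in(0,1-1/q)$. Let $k/n\to\lambda$ and $h/n\to H_q(\delta)$. The infimum of $\Hm(X_T\mid TQ)$ over all cq-states with $\Hm(X\mid Q)\ge h$ is
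\[
n\Big[H_q(\delta)-(1-\lambda)\,H_q\Big(\min\Big\{\frac{\delta}{1-\lambda},\,1-\frac1q\Big\}\Big)\Big]+o(n)\;.
\]
\end{corollary}

For example, take bits with $c=\frac12$. The coefficient of $k$ is about $0.007$ in \eqref{eq:W} and $0.084$ in \eqref{eq:DFW}. The bound of \cite{BRW08}, which is for codes only, gives $0.126$. The true coefficient is about $0.168$ for $k=o(n)$, and $0.240$ for $k=n/2$.

The two theorems give the following for random access codes.

\begin{corollary}\label{cor:rac}
Consider a $k$-out-of-$n$ random access code for bits with $m\le n$ qubits and average success probability $p$.
\begin{enumerate}
\item If $p\ge2^{-k}$, then $m\ge(1-H(p^{1/k}))\,n$.
\item We have $p\le24k^{3/2}\Pb(n,k,n-m)$, and there is a classical code with $m$ bits whose average success probability is at least $(1-1/e)\Pb(n,k,n-m)$.
\end{enumerate}
\end{corollary}

The main theorem also determines the worst case of non-smooth entanglement sampling up to the same factor (Corollary~\ref{cor:ent}).

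Wullschleger asked about samplers other than the uniform one. Our moment bound (Theorem~\ref{thm:moments}) holds for every sampler. It shows that a sampler that works for classical sources also works against quantum adversaries, with a loss in parameters (Corollary~\ref{cor:any}). Some loss is necessary: for one simple sampler the quantum and classical exponents differ (Proposition~\ref{prop:gap}).

Our proofs bound the moments of the adversary's averaged measurement operators. Integer moments suffice for the first theorem. Samples of linear size need real exponents, and for these we derive a sharp trace inequality from a theorem of Hein\"avaara \cite{Hei25}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $\ln$ is the natural logarithm. The binary entropy function is $H$, and $H^{-1}$ is its inverse with values in $[0,\frac12]$. The function $H_q$ increases from $0$ to $\log q$ on $[0,1-1/q]$. We identify the alphabet with $\Sigma:=\mathbb Z_q$, and write $x_t$ for the restriction of $x\in\Sigma^n$ to $t\subseteq[n]$. All Hilbert spaces have finite dimension. The operator norm is $\|\cdot\|$, and $\|A\|_s:=(\tr|A|^s)^{1/s}$.

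A cq-state is $\rho_{XQ}=\sum_x|x\rangle\langle x|\otimes\rho_x$ with $\rho_x\ge0$ and $\sum_x\tr\rho_x=1$. We let $\Pg(X\mid Q)$ be the maximum of $\sum_x\tr\rho_xM_x$ over all POVMs, and $\Hm(X\mid Q):=-\log\Pg(X\mid Q)$. By \cite{KRS09}, $\Hm(X\mid Q)\ge h$ holds if and only if there is a state $\sigma$ with
\begin{equation}\label{eq:sigma}
\rho_x\le2^{-h}\sigma\qquad\text{for all }x\;.
\end{equation}
After restricting $Q$ to the support of $\sigma$, we may assume that $\sigma$ is invertible.

A \emph{sampler} is a random subset $T\subseteq[n]$ that is independent of $XQ$. If $\{M^t_y\}_{y\in\Sigma^t}$ is an optimal POVM for guessing $X_t$, then
\begin{equation}\label{eq:F}
\Pg(X_T\mid TQ)=\sum_x\tr\rho_xF_x\;,\qquad F_x:=\sum_tP_T(t)\,M^t_{x_t}\;.
\end{equation}
The corresponding function for an adversary who always guesses zero is
\[
f(x):=\Pr[x_T=0]\;.
\]
If $T$ is uniform of size $k$ and $x$ has $j$ zeros, then $f(x)=f_j:=\binom jk/\binom nk$.

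Let $0\le h\le n\log q$. List the strings in $\Sigma^n$ by non-increasing number of zeros. Assign probability $2^{-h}$ to each in turn, and give the remainder to the next string once less than $2^{-h}$ is left. We call the result the \emph{ball source}. It has min-entropy at least $h$. For $X$ drawn from it and $T$ uniform of size $k$, we set $\Pb(n,k,h):=\Pr[X_T=0]$. The alphabet size will be clear from the context.

We use two standard facts. A binomial random variable $J$ satisfies $\Pr[J\ge\lfloor\E J\rfloor]\ge\frac12$ \cite{KB80}. For integers $0<k<j$ we have \cite[Chapter~10, Lemma~7]{MS77}
\begin{equation}\label{eq:stirling}
2^{jH(k/j)}\le\sqrt{8k(j-k)/j}\,\binom jk\;.
\end{equation}

\begin{lemma}\label{lem:mono}
If $0\le Y\le W$ and $\alpha>1$, then $\tr Y^\alpha\le\tr YW^{\alpha-1}$.
\end{lemma}

\begin{proof}
For $\alpha\le2$, the function $u^{\alpha-1}$ is operator monotone. For $\alpha>2$, let $e$ be a unit eigenvector of $Y$ with eigenvalue $y$. Jensen's inequality gives $\langle e|W^{\alpha-1}|e\rangle\ge\langle e|W|e\rangle^{\alpha-1}\ge y^{\alpha-1}$. Multiply by $y$ and sum over an eigenbasis.
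\end{proof}

\section{Sampling from Integer Moments}\label{sec:moments}

A classical adversary who can guess a sample can repeat her strategy on $r$ independent samples, and so guess much of $X$. This argument is described in \cite[Section~1.2]{BRW08}, where it is noted that measurement disturbance breaks it in the quantum case. We show that the inequality it yields remains true. The last step of the proof is an operator version of the Hardy--Littlewood majorant argument for integer moments.

\begin{theorem}\label{thm:moments}
Let $T$ be any sampler and let $\Hm(X\mid Q)\ge h$. For every integer $r\ge1$,
\[
\Pg(X_T\mid TQ)^r\le2^{-h}\sum_{x\in\Sigma^n}f(x)^r\;.
\]
\end{theorem}

\begin{proof}
Apply Jensen's inequality to the positive observable $\sum_x|x\rangle\langle x|\otimes F_x$ in the state $\rho_{XQ}$. With \eqref{eq:sigma} and \eqref{eq:F} this gives
\[
\Pg(X_T\mid TQ)^r\le\sum_x\tr\rho_xF_x^r\le2^{-h}\Big\|\sum_xF_x^r\Big\|\;.
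\]
Let $\omega:=e^{2\pi i/q}$ and $\hat F(a):=q^{-n}\sum_x\omega^{-a\cdot x}F_x$ for $a\in\Sigma^n$, and define $\hat f$ in the same way. Then
\[
\hat F(a)=\sum_{t\supseteq\supp a}P_T(t)\,q^{-|t|}\sum_{y\in\Sigma^t}\omega^{-a_t\cdot y}M^t_y\;,\qquad
\hat f(a)=\sum_{t\supseteq\supp a}P_T(t)\,q^{-|t|}\;.
\]
If $\{M_y\}$ is a POVM, $|c_y|\le1$, and $\phi,\psi$ are unit vectors, then Cauchy--Schwarz gives
\[
\Big|\sum_yc_y\langle\phi|M_y|\psi\rangle\Big|\le\sum_y\|M_y^{1/2}\phi\|\,\|M_y^{1/2}\psi\|\le1\;.
\]
Hence $\|\hat F(a)\|\le\hat f(a)$ for all $a$. Summing over all $r$-tuples with $a_1+\dots+a_r=0$, we get
\[
\Big\|\sum_xF_x^r\Big\|=q^n\Big\|\sum\hat F(a_1)\cdots\hat F(a_r)\Big\|\le q^n\sum\hat f(a_1)\cdots\hat f(a_r)=\sum_xf(x)^r\;.\qedhere
\]
\end{proof}

For uniform $T$ of size $k$, the case $r=1$ is the elementary bound
\begin{equation}\label{eq:first}
\Pg(X_T\mid TQ)\le2^{-h}q^{n-k}\;.
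\end{equation}
The best exponent is in general not an integer. The next proof pays for the rounding with the gain from sampling without replacement.

\begin{theorem}\label{thm:clean}
Let $T$ be a uniform subset of $[n]$ of size $k\ge1$, and let $\delta\in[0,1-1/q]$. If $\Hm(X\mid Q)\ge nH_q(\delta)$, then
\[
\Pg(X_T\mid TQ)\le(1-\delta)^k\;.
\]
\end{theorem}

\begin{proof}
Let $p:=\Pg(X_T\mid TQ)$. We may assume that $\delta>0$.

For $k=1$ we follow Nayak \cite{Nay99}. Let $S$ denote von Neumann entropy. The inequality $\Hm\le S$, strong subadditivity, Fano's inequality and the concavity of $H_q$ give
\[
nH_q(\delta)\le S(X\mid Q)\le\sum_iS(X_i\mid Q)\le nH_q(1-p)\;.
\]
Since $p\ge1/q$, it follows that $p\le1-\delta$.

Now let $k\ge2$. Put $\gamma:=1-\delta$, $\lambda:=k/n$ and $g(y):=H_q(1-y)\ln2$. Define
\[
\beta:=-g'(\gamma)=\ln\frac{(q-1)\gamma}{1-\gamma}\;,\qquad s:=\frac{\beta\gamma}{\lambda}\;.
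\]
Note that $-g''(u)=1/(u(1-u))$ and $g'(1/q)=0$.

\emph{Case $s<2$.} We claim that $\ln q-g(\gamma)\le\frac12\gamma\beta\ln(q\gamma)$, where $\beta$ is regarded as a function of $\gamma$. Both sides vanish at $\gamma=1/q$. The derivative of the left side is $\beta$, and that of the right side is
\[
\frac12\Big(\beta\ln(q\gamma)+\frac{\ln(q\gamma)}{1-\gamma}+\beta\Big)\;.
\]
This is at least $\beta$, because $\beta=\int_{1/q}^\gamma\frac{du}{u(1-u)}\le\frac{\ln(q\gamma)}{1-\gamma}$. So the claim holds. Since $\frac12\gamma\beta<\lambda$, we get $n(\ln q-g(\gamma))\le k\ln(q\gamma)$. Now \eqref{eq:first} gives $p\le e^{-ng(\gamma)}q^{n-k}\le\gamma^k$.

\emph{Case $s\ge2$.} Let $r:=\lfloor s\rfloor$ and $Z:=\sum_xf(x)^r$. Draw $x$ with probability $f(x)^r/Z$, and let $ny\ge k$ be its expected number of zeros. By subadditivity and concavity, the entropy of $x$ is at most $ng(y)$ nats. Also $\ln Z$ equals this entropy plus $r\,\E\ln f(x)$. The function $j\mapsto\sum_{i=0}^{k-1}\ln\frac{j-i}{n-i}$ is concave on $[k,n]$ and equals $\ln f_j$ at integers. Therefore
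\[
\ln Z\le ng(y)+r\sum_{i=0}^{k-1}\ln\frac{ny-i}{n-i}\;.
\]
We have
\[
\ln\frac{ny-i}{n-i}=\ln y+\ln\Big(1-\frac{i(1-y)}{y(n-i)}\Big)\le\ln y-\frac{i(1-y)}{ny}\;.
\]
Since $r(k-1)\ge k$, Theorem~\ref{thm:moments} implies
\[
\frac rn\ln\frac p{\gamma^k}\le g(y)-g(\gamma)+r\lambda\ln\frac y\gamma-\frac{\lambda^2(1-y)}{2y}\;.
\]
Write $g(y)-g(\gamma)=\beta(\gamma-y)-D$, where $D\ge0$ by concavity. Using $\beta=s\lambda/\gamma$ and $\ln(y/\gamma)\le(y-\gamma)/\gamma$, we obtain
\begin{equation}\label{eq:round}
\frac rn\ln\frac p{\gamma^k}\le(s-r)\frac{\lambda(\gamma-y)}\gamma-D-\frac{\lambda^2(1-y)}{2y}\;.
\end{equation}
If $y\ge\gamma$, no term on the right is positive. If $y<\gamma$, then $-g''\ge1/(\gamma(1-y))$ on $[y,\gamma]$, so
\[
D+\frac{\lambda^2(1-y)}{2y}\ge\frac{(\gamma-y)^2}{2\gamma(1-y)}+\frac{\lambda^2(1-y)}{2\gamma}\ge\frac{\lambda(\gamma-y)}\gamma\;.
\]
As $s-r<1$, the right side of \eqref{eq:round} is again at most $0$.
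\end{proof}

To see that the bound is tight, fix $q$ and $0<\delta<1-1/q$. For some $w=\delta n+O(\log n)$ there are at least $2^{nH_q(\delta)}$ strings with exactly $w$ non-zero symbols. Let $X$ be uniform on them. For $k=o(n)$, guessing zero succeeds with probability
\[
\prod_{i=0}^{k-1}\frac{n-w-i}{n-i}=(1-\delta)^k\,e^{-O((k^2+k\log n)/n)}\;.
\]
So the exponent is optimal for $k=o(n)$, and the probability is optimal up to a factor $1+o(1)$ for $k=o(\sqrt n)$.

\section{A Sampling Theorem from Tracial Joint Spectral Measures}\label{sec:main}

The proof of the main theorem has three steps. We first prove a trace inequality for one position. We then apply it position by position, as \cite{BRW08} do with the inequality of Ball, Carlen and Lieb. Finally, we compare the resulting bound with the ball source. The only deep ingredient is the following result.

\begin{theorem}[Hein\"avaara {\cite[Theorem~1.4 and Lemma~1.6]{Hei25}}]\label{thm:H}
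Let $A,B\ge0$ be matrices and let $s>0$. There is a positive measure $\mu$ on $[0,\infty)^2$ such that for all real $\xi,\tau$,
\[
\tr|\xi A+\tau B|^s=\int|\xi u+\tau v|^s\,d\mu(u,v)\;.
\]
\end{theorem}

Here $\mu$ is $s(s+1)$ times the tracial joint spectral measure, and the support statement of \cite{Hei25} is applied to both matrices.

For $q=2$ and $s\ge2$, the next lemma follows from Hanner's inequality for Schatten norms, which is also proved in \cite{Hei25}. For general $q$ we apply Theorem~\ref{thm:H} to $q$ pairs of matrices, and use Minkowski's inequality with respect to a weighted sum of their measures.

\begin{lemma}\label{lem:trace}
Let $s>1$ and $A,B_1,\dots,B_q\ge0$. If $\|A\|_s\le a$ and $\|\sum_jB_j\|_s\le b$, then
\[
\sum_{j=1}^q\tr(A+B_j)^s\le(a+b)^s+(q-1)a^s\;.
\]
\end{lemma}

\begin{proof}
Let $B:=\sum_jB_j$ and $\varphi(\tau):=\sum_j\tr(A+\tau B_j)^s$ for $\tau\ge0$. Then $\varphi(0)\le qa^s$, and $\varphi'(\tau)=s\sum_j\tr B_j(A+\tau B_j)^{s-1}$. The lemma follows by integrating over $[0,1]$ once we show that
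\begin{equation}\label{eq:deriv}
\sum_j\tr B_j(A+\tau B_j)^{s-1}\le b\,(a+\tau b)^{s-1}\;.
\end{equation}

For $s\le2$, operator monotonicity bounds the left side by $\tr B(A+\tau B)^{s-1}$. H\"older's inequality and the triangle inequality then give \eqref{eq:deriv}.

For $s>2$, let $\mu_j$ be the measure of Theorem~\ref{thm:H} for the pair $(A,B_j)$. The coordinate functions $u$ and $v$ lie in $L_s(\mu_j)$, so we may differentiate under the integral. For $\tau\ge0$ this gives
\[
\tr B_j(A+\tau B_j)^{s-1}=\int v\,(u+\tau v)^{s-1}\,d\mu_j\;.
\]
Define the positive measure $d\nu:=v\sum_jd\mu_j$. The left side of \eqref{eq:deriv} is $\int(u+\tau v)^{s-1}d\nu$. By H\"older's inequality and Lemma~\ref{lem:mono},
\begin{align*}
\int u^{s-1}d\nu&=\tr BA^{s-1}\le b\,a^{s-1}\;,\\
\int v^{s-1}d\nu&=\sum_j\tr B_j^s\le\sum_j\tr B_jB^{s-1}\le b\cdot b^{s-1}\;.
\end{align*}
Minkowski's inequality in $L_{s-1}(\nu)$ now gives \eqref{eq:deriv}.
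\end{proof}

\begin{lemma}\label{lem:tensor}
Let $s>1$, $z>0$ and $K:=(1+z)^s+q-1$. For $t\subseteq[n]$ and $y\in\Sigma^t$ let $N^t_y\ge0$, and assume that $\|\sum_yN^t_y\|_s\le1$ for every $t$. Then
\[
\sum_{x\in\Sigma^n}\tr\Big(\sum_{t\subseteq[n]}z^{|t|}N^t_{x_t}\Big)^s\le K^n\;.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the claim is the assumption. For $n\ge1$ and $j\in\Sigma$, define the block diagonal matrices
\[
A:=\bigoplus_{x\in\Sigma^{n-1}}\ \sum_{t\subseteq[n-1]}z^{|t|}N^t_{x_t}\;,\qquad
B_j:=z\bigoplus_{x\in\Sigma^{n-1}}\ \sum_{t\subseteq[n-1]}z^{|t|}N^{t\cup\{n\}}_{(x_t,j)}\;.
\]
The sum that we have to bound is $\sum_j\tr(A+B_j)^s$. By induction, $\|A\|_s\le a:=K^{(n-1)/s}$. The operators $\tilde N^t_y:=\sum_jN^{t\cup\{n\}}_{(y,j)}$ also satisfy the assumption for $n-1$, so $\|\sum_jB_j\|_s\le za$. Lemma~\ref{lem:trace} gives the bound $Ka^s=K^n$.
\end{proof}

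We turn this into a bound on guessing probabilities with the weighted H\"older inequality that underlies the sandwiched R\'enyi entropies \cite{MDSFT13,WWY14}.

\begin{lemma}\label{lem:gen}
If $\Hm(X\mid Q)\ge h$, then for all $s>1$ and $z>0$,
\[
\sum_{t\subseteq[n]}z^{|t|}\,\Pg(X_t\mid Q)\le\Big(2^{-h}\big((1+z)^s+q-1\big)^n\Big)^{1/s}\;.
\]
\end{lemma}

\begin{proof}
Let $1/\alpha+1/s=1$, and let $\sigma$ be as in \eqref{eq:sigma}. Put
\[
Y_x:=\sigma^{-\frac1{2s}}\rho_x\,\sigma^{-\frac1{2s}}\;,\qquad N^t_y:=\sigma^{\frac1{2s}}M^t_y\,\sigma^{\frac1{2s}}\;,\qquad G_x:=\sum_tz^{|t|}N^t_{x_t}\;.
\]
The left side of the claim equals
\[
\sum_x\tr Y_xG_x\le\Big(\sum_x\tr Y_x^\alpha\Big)^{1/\alpha}\Big(\sum_x\tr G_x^s\Big)^{1/s}\;.
\]
Since $\sum_yN^t_y=\sigma^{1/s}$ has Schatten $s$-norm $1$, Lemma~\ref{lem:tensor} bounds the second factor by $K^{n/s}$. Since $Y_x\le2^{-h}\sigma^{1/\alpha}$, Lemma~\ref{lem:mono} gives
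\[
\sum_x\tr Y_x^\alpha\le2^{-h(\alpha-1)}\sum_x\tr Y_x\sigma^{1/s}=2^{-h(\alpha-1)}\;.
\]
So the first factor is at most $2^{-h/s}$.
\end{proof}

One more estimate is needed to keep the final loss independent of $n$.

\begin{lemma}\label{lem:bin}
Let $0<j<n$ be integers, let $J$ be binomial with parameters $n$ and $j/n$, and let $0<u<1$. Then
\[
\sum_{i\ge j}\Pr[J=i]\,u^{i-j}\ge\frac1{2\big(1+2\sqrt j\,(1-u)\big)}\;.
\]
\end{lemma}

\begin{proof}
We have $\Pr[J\ge j]\ge\frac12$. Let $R$ be distributed as $J-j$ conditioned on $J\ge j$. Then $\E R\le2\,\E(J-j)_+=\E|J-j|\le\sqrt j$. Because $j$ is the mode of $J$, the probability $\Pr[R=i]$ is non-increasing in $i$. Hence $R$ is uniform on $\{0,\dots,L\}$ for a random integer $L$, and $\E L=2\,\E R\le2\sqrt j$. For each value of $L$,
\[
\frac1{L+1}\sum_{i=0}^Lu^i\ge\frac1{1+L(1-u)}\;.
\]
Indeed, this rearranges to $u^L(1+L(1-u))\le1$, which follows from $u\le e^{-(1-u)}$. By Jensen's inequality, $\E u^R\ge1/(1+2\sqrt j(1-u))$.
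\end{proof}

We are ready to prove the main theorem.

\begin{theorem}\label{thm:main}
Let $q\ge2$, $1\le k\le n$ and $0\le h\le n\log q$. Let $T$ be a uniform subset of $[n]$ of size $k$. Every cq-state with $X\in\Sigma^n$ and $\Hm(X\mid Q)\ge h$ satisfies
\[
\Pg(X_T\mid TQ)\le24\,k^{3/2}\,\Pb(n,k,h)\;.
\]
In particular, $\Hm(X_T\mid TQ)\ge-\log\Pb(n,k,h)-\frac32\log k-5$. Conversely, the ball source has $\Hm(X)\ge h$ and $\Hm(X_T\mid T)\le-\log\Pb(n,k,h)$.
\end{theorem}

\begin{proof}
The converse holds by the definition of $\Pb$. Let $p:=\Pg(X_T\mid TQ)$. Let $V_i$ be the number of strings with at least $i$ zeros, and let $j\in\{0,\dots,n\}$ be minimal with $V_j\le2^h$. The ball source gives probability $2^{-h}$ to every string with at least $j$ zeros, and it is supported on strings with at least $j-1$ zeros.

\emph{Case $j-k\le(n-k)/q$.} For each $t$, count the strings that vanish on $t$ and have at least $j-k$ further zeros. If $J'$ is binomial with parameters $n-k$ and $1/q$, this gives
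\[
\Pb\ge2^{-h}q^{n-k}\Pr[J'\ge j-k]\ge\tfrac12\,2^{-h}q^{n-k}\;.
\]
So $p\le2\Pb$ by \eqref{eq:first}.

\emph{Case $j-k>(n-k)/q$.} Now $j>k$, and
\begin{equation}\label{eq:low}
\Pb\ge f_{j-1}=\frac{j-k}j\,f_j\;,\qquad\frac j{j-k}\le k+1\;.
\end{equation}
If $j=n$, then $f_j=1$ and $p\le1\le(k+1)\Pb$. So assume that $j<n$. Define $z$ and $s$ by
\[
z:=\frac k{j-k}\;,\qquad(1+z)^s=\frac{(q-1)j}{n-j}\;.
\]
The assumption of this case says that $(q-1)(j-k)>n-j$, which means that $s>1$. Let $K:=(1+z)^s+q-1$. Keeping only the sets of size $k$ in Lemma~\ref{lem:gen}, we get
\begin{equation}\label{eq:coef}
\binom nk z^kp\le\big(2^{-h}K^n\big)^{1/s}\;.
\end{equation}

We compare $K^n$ with $V_j$. Let $u:=(1+z)^{-s}=(1-k/j)^s$. Since $(1+z)^s/K=j/n$, the variable $J$ of Lemma~\ref{lem:bin} satisfies
\[
\binom ni(q-1)^{n-i}=K^nu^i\Pr[J=i]\;.
\]
Bernoulli's inequality gives $\sqrt j(1-u)\le sk/\sqrt j\le s\sqrt k$. Summing over $i\ge j$ and using Lemma~\ref{lem:bin}, we find
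\[
2^h\ge V_j\ge\frac{K^nu^j}{2(1+2s\sqrt k)}\;.
\]
Since $(1+2s\sqrt k)^{1/s}\le1+2\sqrt k$, the right side of \eqref{eq:coef} is at most $6\sqrt k\,(1+z)^j$. Moreover, $z^{-k}(1+z)^j=2^{jH(k/j)}$. By \eqref{eq:stirling} and \eqref{eq:low},
\[
p\le6\sqrt k\,\sqrt{\frac{8k(j-k)}j}\;f_j\le6\sqrt k\,\sqrt{8k(k+1)}\;\Pb\le24\,k^{3/2}\,\Pb\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $U(N,w)$ be the number of strings of length $N$ with at most $w$ non-zero symbols. The standard volume estimate is
\[
\log U(N,w)=NH_q\big(\min\{w/N,\,1-1/q\}\big)+O(\log N)\;.
\]
Choose $w$ with $U(n,w)\le2^h<U(n,w+1)$. Then $w/n\to\delta$. Counting the strings that vanish on a given set of size $k$ shows that
\[
2^{-h}U(n-k,w)\le\Pb(n,k,h)\le2^{-h}U(n-k,w+1)\;.
\]
The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

Because the alphabet is arbitrary, superdense coding \cite{BW92} transfers the theorem to the entanglement sampling problem of \cite{DFW15}. For a quantum system $A$ we have \cite{KRS09}
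\begin{align*}
2^{-\Hm(A\mid Q)}&=\min\{\tr\sigma:\ \rho_{AQ}\le I\otimes\sigma\}\\
&=\max\{\tr\rho_{AQ}M:\ M\ge0,\ \tr_AM=I\}\;,
\end{align*}
and $2^{-\Hm(A_T\mid TQ)}$ is the average of $2^{-\Hm(A_t\mid Q)}$ over $t$.

\begin{corollary}\label{cor:ent}
Let $A$ consist of $n$ systems of dimension $d\ge2$, let $T$ be uniform of size $k\ge1$, and let $|h|\le n\log d$. Put $P:=\Pb(n,k,h+n\log d)$ for $q=d^2$. The supremum of $2^{-\Hm(A_T\mid TQ)}$ over all states with $\Hm(A\mid Q)\ge h$ lies between $d^kP$ and $24k^{3/2}d^kP$.
\end{corollary}

\begin{proof}
Label the Weyl operators on one system by $\Sigma$, with $0$ labelling the identity, and let $W_x$ denote their tensor products. For the upper bound, let $\rho_{AQ}\le2^{-h}I\otimes\sigma$ for a state $\sigma$, and define a cq-state by
\[
\rho_x:=d^{-2n}W_x\rho_{AQ}W_x^\dagger\le2^{-h}d^{-n}\,\frac I{d^n}\otimes\sigma\;.
\]
Then $\Hm(X\mid AQ)\ge h+n\log d$. If $M\ge0$ acts on $A_tQ$ and $\tr_{A_t}M=I$, then $\{d^{-k}W_yMW_y^\dagger\}_{y\in\Sigma^t}$ is a POVM. It guesses $X_t$ with probability $d^{-k}\tr\rho_{A_tQ}M$. Now apply Theorem~\ref{thm:main}.

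For the lower bound, let $\Phi$ be the state of $n$ maximally entangled pairs $A_iQ_i$. Let $\rho_{AQ}$ be the mixture of the orthogonal pure states $W_x\Phi W_x^\dagger$, with $x$ drawn from the ball source of min-entropy $h+n\log d$. Then $\rho_{AQ}\le2^{-h}I\otimes I/d^n$. Take $M$ to be $d^k$ times the projector onto the maximally entangled state of the pairs in $t$. The average of $\tr\rho_{A_tQ}M$ is $d^kP$.
\end{proof}

\section{Other Samplers}\label{sec:other}

Theorem~\ref{thm:moments} turns any classical guarantee for a sampler into a quantum one.

\begin{corollary}\label{cor:any}
Let $\ell>0$ and $0\le h_0<n\log q$. Let $T$ be a sampler such that $\Hm(X_T\mid T)\ge\ell$ for every distribution with $\Hm(X)\ge h_0$. Then every cq-state satisfies
\[
\Hm(X_T\mid TQ)\ge\frac{\Hm(X\mid Q)-h_0-1}{r}\;,\qquad r:=\Big\lceil\frac{n\log q-h_0}\ell\Big\rceil\;.
\]
\end{corollary}

\begin{proof}
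Fewer than $2^{h_0}$ strings have $f(x)>2^{-\ell}$, since otherwise the uniform distribution on them would violate the assumption. Hence $\sum_xf(x)^r\le2^{h_0}+q^n2^{-r\ell}\le2^{h_0+1}$. Apply Theorem~\ref{thm:moments}.
\end{proof}

Theorem~\ref{thm:main} has no analogue for general samplers, and Theorem~\ref{thm:moments} fails for $r=\frac52$. The example is a tensor power of the well-known code that stores two bits in one qubit \cite{ANTV99}.

\begin{proposition}\label{prop:gap}
Let $q=2$ and $n=2k$. Let $T$ contain one element of each pair $\{2i-1,2i\}$, chosen uniformly and independently. There are a number $h$ and a cq-state with $\Hm(X\mid Q)\ge h$ whose value of $\Pg(X_T\mid TQ)$ is $2^{\Omega(k)}$ times larger than that of every state with classical $Q$ and $\Hm(X\mid Q)\ge h$.
\end{proposition}

\begin{proof}
Let $s:=\frac52$, and first let $Q$ be classical. For each value of $Q$, the adversary has a fixed guess for each set $t$, and $F_x$ is a number. We use a compression step in the spirit of \cite{BKR16}. Change all her guesses for position $i$ to $0$. With the other bits of $x$ fixed, the two values $(a+b_0,a+b_1)$ of $F_x$ become $(a+b_0+b_1,a)$, for some $a,b_0,b_1\ge0$. By convexity, $\sum_xF_x^s$ does not decrease. Doing this for all $i$ shows that $\sum_xF_x^s\le\sum_xf(x)^s$. The first step in the proof of Theorem~\ref{thm:moments} then gives
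\[
2^h\,\Pg(X_T\mid TQ)^s\le\sum_xf(x)^s=(1+2^{-3/2})^k\le1.354^k\;.
\]

Now let $Q$ consist of $k$ qubits. The adversary measures qubit $i$ in the computational basis to guess bit $2i-1$, and in the Hadamard basis to guess bit $2i$. For this strategy, $F_x$ is a tensor product of $k$ matrices with eigenvalues $\theta_\pm=\frac12\pm\frac{\sqrt2}4$. Let $\Pi_x$ be its eigenprojector for the eigenvalue $\theta_+^{k-w}\theta_-^w$, which has rank $\binom kw$. Put $\rho_x:=4^{-k}\Pi_x/\binom kw$. Then \eqref{eq:sigma} holds with $\sigma=I/2^k$ and $2^h=2^k\binom kw$. The adversary succeeds with probability $p=\theta_+^{k-w}\theta_-^w$. By the binomial theorem, some $w$ satisfies
\[
2^hp^s\ge\frac{(2\theta_+^s+2\theta_-^s)^k}{k+1}\ge\frac{1.362^k}{k+1}\;.\qedhere
\]
\end{proof}

\section{Lower Bounds for Random Access Codes}\label{sec:rac}

As in \cite{BRW08}, the success probability of a code is averaged over a uniform $X\in\{0,1\}^n$ and a uniform set $T$ of size $k$. There is no shared entanglement.

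\begin{proof}[Proof of Corollary~\ref{cor:rac}]
If $Q$ has $m$ qubits, then $\rho_x\le2^{-n}I$. So \eqref{eq:sigma} holds with $\sigma=I/2^m$ and $h=n-m$. Theorem~\ref{thm:clean} gives $p^{1/k}\le1-H^{-1}(1-m/n)$, which is the first claim. Theorem~\ref{thm:main} gives the upper bound in the second.

For the classical code we use a random covering, following the idea used for $k=1$ in \cite{ANTV99}. Choose $2^m$ codewords independently and uniformly. Encode $x$ by the index of a codeword $c$ for which $x\oplus c$ comes first in the list that defines the ball source. The decoder outputs $c_T$, and succeeds with probability $f(x\oplus c)$. The string $x\oplus c$ is among the first $i$ strings of the list with probability
\[
1-(1-i2^{-n})^{2^m}\ge1-e^{-i2^{-h}}\ge(1-1/e)\min\{1,\,i2^{-h}\}\;.
\]
For the ball source, the same event has probability $\min\{1,i2^{-h}\}$. The function $f$ is non-negative and non-increasing along the list. Summation by parts therefore shows that the expected success probability is at least $(1-1/e)\Pb(n,k,h)$. Some choice of codewords does at least this well.
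\end{proof}

Since $24/(1-1/e)<38$, the best quantum and classical codes of a given length differ in success probability by a factor of at most $38k^{3/2}$. When $k/n$ and $m/n$ tend to constants in $(0,1)$, their common exponent is given by Corollary~\ref{cor:rate}.

\section{Open Problems}

We do not know whether the factor $24k^{3/2}$ in Theorem~\ref{thm:main} can be replaced by an absolute constant. It cannot be replaced by $1$: for $n=2$ and $k=h=1$ we have $\Pb=\frac34$, while one qubit achieves $\frac12+\frac{\sqrt2}4$. It would also be interesting to know which samplers, other than the uniform one, have equal quantum and classical exponents.

\end{document}
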